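# The Limits of Price Roll-Backs: Exponential Error Amplification in Markets with Homogeneous Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Kapoor showed that in a linear Fisher market with $n$ buyers, the prices of a $(1+\epsilon)$-approximate equilibrium are within a factor $(1+\epsilon)^{O(n)}$ of the exact prices. We study how far this bound extends among concave homogeneous utilities. Fix one such utility, and consider markets on $m$ goods whose buyers have linear utilities or copies of it. In the exchange model, with budgets and supplies met exactly, the worst-case exponent is $\Theta(m)$ if the utility has the gross substitutes property, and $2^{\Omega(m)}$ otherwise. In the Fisher model the exponent is $2^{\Omega(m)}$ whenever a weaker condition, diagonal dominance, fails. It is $\Theta(m)$ when that condition and a lower bound on elasticity hold. For Fisher markets with CES utilities of a fixed common parameter $\rho\le 1$, the exponent is $\Theta(1+|\rho|+\dots+|\rho|^{m-1})$.

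## 1 Introduction

We ask how far the prices of an approximate market equilibrium can be from those of an exact one. Garg and Kapoor [13] answered this for linear Fisher markets with $n$ buyers. The ratio is at most $(1+\epsilon)^{O(n)}$, whatever the utilities, budgets and supplies. They use the bound to roll back the prices found by an auction and to restart it with a smaller increment, which makes the running time logarithmic in $1/\epsilon$. They point out that the exchange model is harder, since errors in prices feed back into incomes.

Auctions have since been extended from linear utilities [12] to all weak gross substitute demands by Garg, Husić and Végh [11], who suspect that auctions go no further. Bei, Garg and Hoefer [2] obtain running times polynomial in $\log(1/\epsilon)$ for gross substitutes using aggregate demand queries. Etessami and Yannakakis [10] study the general distinction between almost satisfying the equilibrium conditions and being near an equilibrium.

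Earlier work on the sensitivity of equilibria is of two kinds. The classical results use gross substitutability or diagonal dominance to obtain uniqueness, stability and the directions of price changes; see [1]. The quantitative results concern special families. O'Cinneide's perturbation bound for Markov chains [18] can be read as a price bound for Cobb–Douglas exchange markets. For utilities with constant elasticity of substitution (CES), Cheung, Hoefer and Nakhe [6] bound the effect of perturbations on potential functions, and [16] gives contraction bounds that depend on the dispersion of tastes and endowments. The CES parameter $\rho=-1$ is a known boundary in the analysis of tâtonnement [5] and in the complexity of exchange markets [3, 7].

In this paper we construct examples that show where the Garg–Kapoor bound ends. The *roll-back exponent* of a class of markets is the least $\kappa$ such that $(1+\epsilon)$-approximate prices are always within a factor $(1+\epsilon)^\kappa$ of equilibrium prices. All utilities are concave and homogeneous.

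Our main result is that every utility violating gross substitutability gives, together with linear utilities, an exponential roll-back exponent in the exchange model. In our examples a single linear buyer misjudges one price by a factor $1+2^{-\Omega(m)}$. Everyone else optimizes exactly, all budgets balance and all goods clear. Yet the prices differ by a constant factor from those of every equilibrium. We prove the same in the Fisher model for every utility whose demand violates diagonal dominance. The idea of surrounding an arbitrary violation by simple agents comes from Gul and Stacchetti [15], who use it for non-existence with indivisible goods, and from Chen, Paparas and Yannakakis [3], who use it for PPAD-hardness.

We complement the examples with upper bounds. For gross substitutes in the exchange model the exponent is exactly $2(m-1)$. For linear utilities it is exactly $\min(n,m-1)$, which settles the case raised in [13]. These bounds need exact budgets, which the definition in [13] forces in the exchange model. In the Fisher model, diagonal dominance and a lower bound on elasticity give the exponent $O(m)$.

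Finally, we find the order of the exponent in CES Fisher markets. For fixed $\rho$, the results are as follows.

| CES parameter | Fisher model, CES buyers | Exchange model, CES and linear buyers |
|---|---|---|
| $\rho=1$ (linear) | $\Theta(m)$ | $m-1$ |
| $0\le\rho<1$ | $\Theta(1)$ | $\Theta(m)$ |
| $-1<\rho<0$ | $\Theta(1)$ | $2^{\Omega(m)}$ |
| $\rho=-1$ | $\Theta(m)$ | $2^{\Omega(m)}$ |
| $\rho<-1$ | $\Theta(\lvert\rho\rvert^m)$ | $2^{\Omega(m)}$ |

Thus the feedback through incomes is harmless for linear utilities, but exponentially costly for $-1\le\rho<0$. Our lower bounds concern price guarantees that are independent of the data, as in [13]. They are not running-time lower bounds for arbitrary algorithms.

Section 2 gives the definitions and the classification. Section 3 constructs the examples. Sections 4 and 5 prove the upper bounds, and Section 6 treats CES markets.

## 2 Market Model and Preliminaries

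There are $n$ buyers and $m$ divisible goods. All prices are strictly positive. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise, and $p\cdot x$ is the inner product. We write $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ and $\mathbf 1_j$ for indicator vectors.

A *utility* is a continuous, concave, nondecreasing function $u$ on nonnegative bundles that is homogeneous of degree one and not identically zero. Let $D(p)$ be the set of its maximizers subject to $p\cdot x\le1$. These satisfy $p\cdot x=1$. The map $D$ is locally bounded and has a closed graph, and the demand with budget $b$ is $bD(p)=D(p/b)$.

Let $c(p)=\min\{p\cdot x:u(x)\ge1\}$. If $x\in D(p)$, then $c(p)x$ has utility one, so
$$c(p')\le c(p)\,(p'\cdot x)\qquad\text{for all }p'. \tag{1}$$

**Lemma 1 (law of demand).** *If $x\in D(p)$ and $x'\in D(p')$, then $(p'-p)\cdot(x'-x)\le0$.*

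*Proof.* Two applications of (1) give $(p'\cdot x)(p\cdot x')\ge1$. Hence $p'\cdot x+p\cdot x'\ge2=p\cdot x+p'\cdot x'$. ∎

### Approximate equilibria

In the *Fisher model*, buyer $i$ has a budget $b_i>0$ and good $j$ has a supply $a_j>0$. In the *exchange model*, buyer $i$ owns a bundle $w_i\neq0$, her budget is $b_i=p\cdot w_i$, and $a=\sum_iw_i>0$. A pair $(x,p)$ is a *$(1+\epsilon)$-approximate equilibrium* if
$$\sum_i x_i=a \tag{2}$$
and, for every buyer $i$,
$$b_i/(1+\epsilon)\le p\cdot x_i\le b_i, \tag{3}$$
$$x_i\in(q_i\cdot x_i)\,D_i(q_i)\quad\text{for some } q_i \text{ with } p/(1+\epsilon)\le q_i\le p. \tag{4}$$
For $\epsilon=0$ it is an *equilibrium*. Throughout, $\eta=\ln(1+\epsilon)$.

Individual prices $q_i$ are also used in [11]. For a linear utility $\sum_j v_{ij}x_{ij}$, condition (4) says that some $\alpha_i$ satisfies $\alpha_ip_j\ge v_{ij}$ for all $j$, and $\alpha_ip_j\le(1+\epsilon)v_{ij}$ whenever $x_{ij}>0$. So for linear Fisher markets our definition is that of [13]. In the exchange model, (2) forces $p\cdot x_i=b_i$ in (3).

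The *distance* between $p$ and $p'$ is $\max_j|\ln(p_j/p'_j)|$ in the Fisher model. In the exchange model, where scale is irrelevant, it is $\max_j\ln(p_j/p'_j)-\min_j\ln(p_j/p'_j)$. We consider only markets that have an equilibrium. The *error* of $p$ is its distance from the set of equilibrium prices. The *roll-back exponent* of a class is the supremum of $\text{error}/\eta$ over its markets, all $\epsilon>0$, and all $(1+\epsilon)$-approximate equilibria.

### Classes of utilities

A vector $d$ is a *reversal at good $j$* if $y_j>x_j$ for some $p$, some $x\in D(p)$ and some $y\in D(pe^d)$. We call a utility

- *gross substitute* if there is no reversal $d$ at any good $j$ with $d_j>0$ and $d_j>d_l$ for all $l\ne j$;
- *dominant* if there is no reversal $d$ at any good $j$ with $d_j>0$ and $d_j>|d_l|$ for all $l\ne j$;
- *$\nu$-elastic*, where $0<\nu<1$, if $\ln c(p)$ is a concave function of $(p_1^{1-\nu},\dots,p_m^{1-\nu})$.

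For single-valued demand, the first condition is the usual weak gross substitutability. One direction follows from $D(tp)=D(p)/t$, and the other from continuity. The second condition is weaker. It is a derivative-free form of diagonal dominance.

Linear utilities are gross substitute. Indeed, suppose that $d_j$ is positive and strictly largest, and that $y_j>0$. Then $j$ is the only best good at $p$, so $x_j=1/p_j>y_j$.

A *CES utility* is $(\sum_jv_jx_j^\rho)^{1/\rho}$, where $\rho\le1$ and the sum is over a nonempty set of goods with weights $v_j>0$. For $\rho=0$ it is the Cobb–Douglas utility with exponents proportional to $v$. For $\rho<1$ put $\sigma=1/(1-\rho)$. The share of the budget spent on good $j$ is
$$f_j=\frac{v_j^\sigma p_j^{1-\sigma}}{\sum_lv_l^\sigma p_l^{1-\sigma}}. \tag{5}$$
Changing $p$ to $pe^d$ multiplies the demand for $j$ by $e^{-\sigma d_j}/\sum_lf_le^{(1-\sigma)d_l}$. This factor is at most one if $\sigma\ge1$ and $d_j\ge\max(0,\max_l d_l)$. It is also at most one if $\frac12\le\sigma\le1$ and $d_j\ge\max_l|d_l|$. If $\rho<0$, take $d_j=1$ and all other $d_l=-t$; as $f_j\to0$ the factor tends to $e^{\sigma(|\rho|t-1)}$. So a CES utility on at least two goods is gross substitute exactly when $\rho\ge0$, and dominant exactly when $\rho\ge-1$.

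For $\rho<0$ the function $c^{1-\sigma}$ is linear in $p^{1-\sigma}$, so the utility is $\sigma$-elastic. For $0\le\rho\le 1$ the function $\ln c$ is concave and nondecreasing in $\ln p$, so the utility is $\nu$-elastic for every $\nu$.

A *copy* of a utility $u$ on $k$ goods is $u(t_1x_{j_1},\dots,t_kx_{j_k})$, with distinct goods $j_l$ and units $t_l>0$. Copies inherit all three properties. In a *$u$-market*, every utility is linear or a copy of $u$.

**Theorem 1.** *Fix a utility $u$, and consider $u$-markets with at most $m$ goods.*

*(a) In the exchange model, the roll-back exponent is $\Theta(m)$ if $u$ is gross substitute, and $2^{\Omega(m)}$ otherwise.*

*(b) In the Fisher model, it is $\Theta(m)$ if $u$ is dominant and $\nu$-elastic for some $\nu$. It is $2^{\Omega(m)}$ if $u$ is not dominant.*

This follows from Theorems 2–5 below. We do not classify Fisher markets for dominant utilities that are not $\nu$-elastic for any $\nu$.

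## 3 Amplification of Errors

**Theorem 2.** *Suppose that the model is Fisher and $u$ is not dominant, or that the model is exchange and $u$ is not gross substitute. There are constants $K>1$ and $s>0$ such that, for all large $m$, some $u$-market with at most $m$ goods and $O(m)$ buyers has an equilibrium, and also has a $(1+\epsilon)$-approximate equilibrium with*
$$\epsilon\le K^{-m}\qquad\text{and}\qquad\text{error}\ge s .$$
*In this approximate equilibrium every budget is spent exactly, and all buyers except one linear buyer receive optimal bundles.*

We choose the prices first and build the market around them. Give each good a *level* $\lambda_j$, and put $p=e^\lambda$. A *module* is a market on some of the goods, with zero supplies allowed, together with two allocations. The first is an equilibrium at prices $\mathbf 1$. The second satisfies (3) and (4) at prices $p$, but need not clear the market. The *excess* of the module is the total of its second allocation minus its supply.

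By homogeneity, we may multiply all quantities and budgets in a module by a positive weight. We may also take unions of modules. If the weighted excesses sum to zero, then $\mathbf 1$ is an equilibrium of the union and $p$ is an approximate equilibrium.

The first lemma makes one reversal available at arbitrarily small scales, without any smoothness assumption. The second chooses the scales.

**Lemma 2.** *Let $d$ be a reversal of $u$ at good $k$, and let $N$ be a positive integer. Some copy of $u$ has bundles $x\in D(\mathbf 1)$ and $y\in D(e^{d/N})$ with $y_k>x_k$. Some copy has bundles $x\in D(\mathbf 1)$ and $y\in D(e^{-d/N})$ with $y_k<x_k$.*

*Proof.* Let $x^0\in D(q)$ and $x^N\in D(qe^d)$ witness the reversal. Choose any $x^r\in D(qe^{rd/N})$ for $0<r<N$. Then $x_k^{r+1}>x_k^r$ for some $r$. For the first claim, change units so that $qe^{rd/N}$ becomes $\mathbf 1$. For the second, change them so that $qe^{(r+1)d/N}$ becomes $\mathbf 1$. ∎

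**Lemma 3.** *Let $0\le A<B$. There is a positive integer $R$ such that, for every $L$, there are integers $N_0>\dots>N_L=2R$ with*
$$A/N_r<B/N_{r-1}\quad(1\le r\le L),\qquad N_0\ge\left(1+\tfrac1{2R}\right)^LN_L .$$

*Proof.* Choose $R$ with $(1+1/R)A<B$, and put $N_{r-1}=\lfloor(1+1/R)N_r\rfloor$. The first inequality follows at once. Since $N_r\ge2R$, we also have $N_{r-1}\ge(1+\frac1{2R})N_r$. ∎

In both constructions we put $s_r=B/N_r$. Then $s_L$ is a constant, while $s_0$ is exponentially small in $L$. We take $u$ to be a function of goods $1,\dots,k$, with a violating reversal $d$ at good $k$. A buyer who values only one good is called *single-minded*.

### Proof of Theorem 2 for the Fisher model

Apply Lemma 3 with $A=\max_{l<k}|d_l|$ and $B=d_k$, and let $\eta=2s_0$. The goods are arranged in stages. Stage $0$ has two goods, with levels $\pm s_0$. For $1\le r\le L$, stage $r$ has $2k$ goods, with levels $\pm d_l/N_r$ for $l=1,\dots,k$.

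The goods of stage $r$ with levels $s_r$ and $-s_r$ are its *upper* and *lower poles*. Its other goods are *inner*. Their levels lie strictly between $-s_{r-1}$ and $s_{r-1}$.

Each of the following modules has one buyer with budget one. Its supply is her first bundle.

- A single-minded buyer of good $j$ has excess $e^{-\lambda_j}-1$ at $j$. Its sign is opposite to that of $\lambda_j$.
- A *switch from $h$ to $l$* is a linear buyer who values just these two goods, and values them equally. She buys $h$ at prices $\mathbf 1$ and $l$ at prices $p$. Her excess is negative at $h$ and positive at $l$. She satisfies (4) if $\lambda_l\le\lambda_h+\eta$, and optimizes exactly if $\lambda_l\le\lambda_h$.
- The two *amplifiers* of stage $r\ge1$ are the copies from Lemma 2 with $N=N_r$, placed on the two halves of the stage. One has positive excess at the upper pole, and the other has negative excess at the lower pole. Their remaining goods are inner goods of stage $r$.

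Order the goods by stage, with the poles last within a stage. For every good $j$ outside stage $0$, we can create excess of either sign at $j$ using only $j$ and earlier goods. For a pole, use its amplifier or a single-minded buyer. For an inner good, use the switch from the previous upper pole to $j$, or the switch from $j$ to the previous lower pole. All these buyers optimize exactly.

Start with one single-minded buyer for every good. Process the goods outside stage $0$ in reverse order. At each good, add a suitably weighted module to cancel the current excess there. This does not disturb the goods already processed.

Only the two goods of stage $0$ remain. Add the switch from the lower pole to the upper pole, which satisfies (4) because $\eta=2s_0$. With a large enough weight, it makes the total excess negative at the lower pole and positive at the upper pole. Single-minded buyers now cancel both excesses. Thus $p$ is an approximate equilibrium in which only this last switch fails to optimize.

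Let $p'$ be any equilibrium price vector. Apply Lemma 1 to each buyer at $\mathbf 1$ and $p'$, multiply by her budget, and sum. The sum is zero, since both allocations clear the market. A single-minded buyer of a good with $p'_j\ne1$ would contribute a strictly negative term. Hence $p'=\mathbf 1$, and the error of $p$ is $s_L$.

There are $2+2kL$ goods and $O(kL)$ buyers. Taking $L=\lfloor(m-2)/(2k)\rfloor$ completes the proof. ∎

### Proof of Theorem 2 for the exchange model

Put $d_0=0$, so that $d_k>d_l$ for $0\le l<k$. Choose $C$ such that all the numbers $d_l+C$ are positive. Apply Lemma 3 with $A=\max_{0\le l<k}(d_l+C)$ and $B=d_k+C$, and let $\eta=s_0$.

Stage $0$ has a *floor* good of level $0$ and a pole of level $s_0$. For $1\le r\le L$, stage $r$ has goods $(r,0),\dots,(r,k)$, where $(r,l)$ has level $(d_l+C)/N_r$. Its pole is $(r,k)$. Its other goods are inner, with levels in $(0,s_{r-1})$. Number the goods $1,2,\dots$ by stage, with the pole last in each stage. The floor is good $1$.

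A *swap* of $j$ and $l$ consists of two single-minded buyers. Each owns a unit of one of these goods and wants the other. At prices $\pi$, its excess at $j$ is $\pi_l/\pi_j-1$. For $j\ge2$, let $V_j$ be the swap of $j$ and the floor. At prices $p$, it has negative excess at $j$.

We also define a module $U_j$ that uses only goods $1,\dots,j$ and has positive excess at $j$.

- If $j$ is the pole of stage $0$, then $U_j$ is a linear buyer who owns a unit of the floor and values the floor and $j$ equally. She keeps her endowment at $\mathbf 1$ and buys $j$ at $p$. This satisfies (4).
- If $j$ is inner, then $U_j$ is the swap of $j$ and the previous pole.
- If $j=(r,k)$, take the first copy in Lemma 2 with $N=N_r$, and its bundles $x,y$. One buyer has this utility on $(r,1),\dots,(r,k)$ and owns a unit of $(r,0)$. A second buyer owns $x$ and wants only $(r,0)$. At $\mathbf 1$ they exchange endowments. At $p$, the first buyer's prices divided by her income are $e^{d/N_r}$, and we give her $y$. The excess at $j$ is $y_k-x_k>0$.

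Let $z^j$ be the excess of $U_j$. For small $t>0$, give $U_j$ the weight $t^j$, and give $V_j$ the weight
$$\omega_j(t)=\frac{\sum_{l\ge j}t^lz^l_j}{1-1/p_j}=t^j\bigl(\bar\omega_j+O(t)\bigr),\qquad \bar\omega_j>0 .$$
These weights are positive for small $t$, and they clear every good $j\ge2$. All budgets balance, so the floor clears too. Hence $p$ is an approximate equilibrium, and only the buyer in $U_2$ fails to optimize.

The equilibrium $\mathbf 1$ is at distance $s_L$ from $p$, but there may be other equilibria. We claim that, for all small $t$, none is within distance $s_L/2$ of $p$.

Suppose otherwise. Then there are such equilibria $\pi^t$, normalized by $\pi^t_1=1$, along a sequence $t\to0$. They lie in a compact set of positive vectors. Pass to a subsequence on which $\pi^t\to\pi$ and the bundles of all modules, before weighting, converge. Since $\pi\ne\mathbf 1$, there is a first good $j\ge2$ with $\pi_j\ne1$.

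Divide the clearing equation of good $j$ by $t^j$ and take the limit. The modules $U_l$ with $l<j$ do not involve $j$, and those with $l>j$ vanish in the limit. Exactly one buyer in $U_j$ wants $j$, and she owns one unit of an earlier good. Let $x\in D(\mathbf 1)$ be her first bundle and $x'\in D(\pi)$ her limiting bundle. The supply of $j$ in $U_j$ is $x_j$, so
$$(x'_j-x_j)+\bar\omega_j(1/\pi_j-1)=0. \tag{6}$$
On the goods she values, $\pi$ differs from $\mathbf 1$ only at $j$. Lemma 1 therefore gives $(\pi_j-1)(x'_j-x_j)\le0$. Also $(\pi_j-1)(1/\pi_j-1)<0$. These inequalities contradict (6).

For small $t$ the error is thus at least $s_L/2$. There are $2+(k+1)L$ goods, with at most four buyers per good. Taking $L=\lfloor(m-2)/(k+1)\rfloor$ completes the proof. ∎

In the Fisher example, one price is too high and another too low by the factor $e^{s_L}$. Starting from these prices, a roll-back below equilibrium must remove $2^{\Omega(m)}$ increments of size $1+\epsilon$. Reaching equilibrium with such increments also takes $2^{\Omega(m)}$ price raises.

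## 4 Price Bounds in the Exchange Model

**Theorem 3.** *In an exchange market with gross substitute utilities that has an equilibrium, every $(1+\epsilon)$-approximate equilibrium has error at most $2(m-1)\eta$. If the utilities are linear, the error is at most $\min(n,m-1)\,\eta$. The first bound is best possible for markets with at most $m$ goods. The second is best possible for markets with at most $n$ buyers and $m$ goods.*

We sort the goods by their price ratios and bound the gap between consecutive ratios. Arguments of this kind appear in proximity theorems for discrete convex functions [17]. Level sets of price ratios are also used for linear exchange markets in [14].

To handle non-smooth demand, let $g(y)=\ln c(e^y)$. This function is nondecreasing and satisfies $g(y+t\mathbf 1)=g(y)+t$, so it is Lipschitz. A *smoothing* $\tilde g$ is its convolution with a smooth probability density supported in a small ball about zero. As the ball shrinks, $\tilde g\to g$ uniformly. Put
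$$f=\nabla\tilde g,\qquad M=\operatorname{diag}(f)-\nabla^2\tilde g .$$
Then $f\ge0$ and $(\nabla^2\tilde g)\mathbf 1=0$.

**Lemma 4.** *(a) If $u$ is gross substitute, the off-diagonal entries of $\nabla^2\tilde g$ are nonnegative.*

*(b) If $u$ is dominant, then $M$ is diagonally dominant, that is, $M_{jj}\ge\sum_{l\ne j}|M_{jl}|$ for all $j$.*

*(c) If $u$ is $\nu$-elastic, then $\tilde g$ is concave in $\pi=e^{(1-\nu)y}$, and $M\succeq\nu\operatorname{diag}(f)$.*

*Proof.* Wherever $g$ is differentiable, (1) shows that every $x\in D(e^y)$ has $x_j=e^{-y_j}\partial_jg(y)$. Suppose that no positive multiple of $d$ is a reversal at $j$. Then, for every $t>0$ and almost every $y$,
$$e^{-td_j}\partial_jg(y+td)\le\partial_jg(y).$$
Convolution preserves this inequality. Differentiating at $t=0$ then gives $(Md)_j\ge0$ everywhere.

For (a), take $d=\theta\mathbf 1_j-\mathbf 1_l$ and let $\theta\downarrow0$. For (b), take $d_j=1$ and $d_l=-\theta\operatorname{sgn}M_{jl}$ for $l\neq j$, and let $\theta\uparrow1$.

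For (c), a translation of $y$ rescales the coordinates of $\pi$. So $\tilde g(y)=h(\pi)$, where $h$ is an average of concave functions. By the chain rule,
$$\nabla^2\tilde g=(1-\nu)^2\operatorname{diag}(\pi)\,\nabla^2h\,\operatorname{diag}(\pi)+(1-\nu)\operatorname{diag}(f)\preceq(1-\nu)\operatorname{diag}(f).\qquad∎$$

For a partition of the goods into nonempty sets $S$ and $T$, call a vector $d$ *separating* if $\min_Sd>\max_Td$.

**Lemma 5.** *Let $u$ be gross substitute, let $x\in D(p)$ and $x'\in D(q)$, and let $\ln(q/p)$ be separating. Then the shares $\theta=\sum_{j\in S}p_jx_j$ and $\theta'=\sum_{j\in S}q_jx'_j$ satisfy $\theta'\le\theta$.*

*Proof.* The Hessian of $\tilde g$ is symmetric with zero row sums. So the derivative of $\sum_{j\in S}f_j$ in a separating direction $d$ is
$$\sum_{j\in S,\;l\in T}(\partial_j\partial_l\tilde g)\,(d_l-d_j),$$
which is nonpositive by Lemma 4(a). Integrate along $\mathbf 1_S$ and let $\tilde g\to g$. It follows that, for $t>0$, the difference $g(y+t\mathbf 1_S)-g(y)$ does not increase when a separating vector is added to $y$.

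For small $t$, the vector $\ln(q/p)-t\mathbf 1_S$ is separating. Using (1) for the outer inequalities, we get
$$\begin{aligned}-\ln\bigl(1+\theta'(e^{-t}-1)\bigr)&\le g(\ln q)-g(\ln q-t\mathbf 1_S)\\&\le g(\ln p+t\mathbf 1_S)-g(\ln p)\le\ln\bigl(1+\theta(e^t-1)\bigr).\end{aligned}$$
Divide by $t$ and let $t\to0$. ∎

**Proof of Theorem 3.** Let $(x,p)$ be an approximate equilibrium. The equilibrium prices form a scale-invariant set that is closed among positive vectors. So there is an equilibrium $(x^*,p^*)$ nearest to $p$. Put $\lambda=\ln(p/p^*)$, and let $\tau<\tau'$ be consecutive values among its coordinates. Set $S=\{j:\lambda_j\ge\tau'\}$ and $T=\{j:\lambda_j\le\tau\}$.

Let $\theta_i^*$ and $\theta_i$ be the shares of income that buyer $i$ spends on $S$ in $(x^*,p^*)$ and $(x,p)$ respectively. Let $W_i^S$ and $W_i^T$ be the values at $p^*$ of the two parts of her endowment. Since the goods in $S$ clear and budgets balance,
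$$Q:=\sum_i\theta_i^*W_i^T=\sum_i(1-\theta_i^*)W_i^S .$$
The same identity at $p$ implies
$$e^{\tau}\sum_i\theta_iW_i^T\ge e^{\tau'}\sum_i(1-\theta_i)W_i^S. \tag{7}$$

*Gross substitutes.* Suppose that $\tau'-\tau>2\eta$. Then $\ln(q_i/p^*)$ is separating. By Lemma 5, the share of $S$ in $x_i$, valued at $q_i$, is at most $\theta_i^*$. Valuing it at $p$ instead gives
$$\theta_i\le e^\eta\theta_i^*,\qquad1-\theta_i\ge e^{-\eta}(1-\theta_i^*).$$
Thus (7) gives $e^{\tau+\eta}Q\ge e^{\tau'-\eta}Q$, and so $Q=0$.

Every buyer is therefore of one of two types. An *$S$-buyer* owns only goods in $S$ and has $\theta_i^*=1$. A *$T$-buyer* owns only goods in $T$ and has $\theta_i^*=0$. The $T$-buyers also have $\theta_i=0$. So the left side of (7) vanishes, and the $S$-buyers have $\theta_i=1$.

Multiply $p^*$ on $S$ by $e^t$, for a small $t>0$. The bundle $x_i^*$ of a $T$-buyer remains optimal. For an $S$-buyer, apply Lemma 5 to the new prices and $q_i$. It shows that all her optimal bundles at the new prices lie in $S$. Her affordable bundles within $S$ have not changed, so $x_i^*$ remains optimal for her too. We have found an equilibrium strictly nearer to $p$, a contradiction.

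Each gap is thus at most $2\eta$, and there are at most $m-1$ gaps.

*Linear utilities.* Let $\ell_i$ be the least $\lambda_j$ among the goods maximizing $v_{ij}/p_j^*$. Let $h_i$ be the greatest $\lambda_j$ with $x_{ij}>0$. If $x_{ij}>0$ and $l$ is a best good at $p^*$, then $q_{ij}/p_j^*\le q_{il}/p_l^*$. Hence $h_i\le\ell_i+\eta$.

We claim that $[\tau,\tau']\subseteq[\ell_i,h_i]$ for some $i$. Otherwise each buyer has $\ell_i\ge\tau'$ or $h_i\le\tau$, and hence $\theta_i^*=1$ or $\theta_i=0$. In either case $\theta_i\le\theta_i^*$, so (7) gives $Q=0$. As before, each $S$-buyer has $\theta_i=1$. She must then have $\ell_i\ge\tau'$, so no good of $T$ is best for her at $p^*$. A small increase of the prices in $S$ again gives a nearer equilibrium, which proves the claim.

Every gap therefore has length at most $\eta$, and the gaps have total length at most $n\eta$.

*Tightness for linear utilities.* Let $k=\min(n,m-1)$. For $j=1,\dots,k$, let buyer $j$ own one unit each of goods $j$ and $j+1$, and value these two goods equally. Keeping the endowments is an approximate equilibrium at $p_j=(1+\epsilon)^j$.

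In an exact equilibrium, buyer $1$ must buy the single unit of good $1$. She then also buys one unit of good $2$, so the two prices are equal. Induction shows that all prices are equal. The error is $k\eta$.

*Tightness for gross substitutes.* For each $j<m$, take two Cobb–Douglas buyers of goods $j$ and $j+1$. One owns a unit of $j$, and the other a unit of $j+1$. Each puts weight $1-t$ on her own good and $t$ on the other good. In equilibrium, the payments between $\{1,\dots,j\}$ and its complement balance, so all prices are equal.

Now let both buyers discount the price of $j+1$ by the factor $1+\epsilon$ in (4). Their shares on the other good become
$$t_+=\frac{(1+\epsilon)t}{1+\epsilon t},\qquad t_-=\frac{t}{1+\epsilon-\epsilon t}$$
respectively. Every pair clears if $p_{j+1}/p_j=t_+/t_-$. This ratio tends to $(1+\epsilon)^2$ as $t\to0$, so the error tends to $2(m-1)\eta$. ∎

Theorem 3 fails if buyers may also overspend by a factor $1+\epsilon$. Take two single-minded buyers of goods $1$ and $2$, with endowments $(1,t)$ and $(t,1)$. The equilibrium prices are equal. At any fixed prices, however, giving each buyer all of her good violates the budgets by factors tending to one as $t\to0$.

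## 5 Price Bounds in the Fisher Model

**Theorem 4.** *In a Fisher market with dominant, $\nu$-elastic utilities that has an equilibrium, every $(1+\epsilon)$-approximate equilibrium has error at most $(2+3/\nu)\,m\eta$.*

We join the exact and approximate prices by a path of minimizers, using the dual of Eisenberg's convex program [4, 8, 9]. The following lemma bounds the speed of the path.

**Lemma 6.** *Let $N_1,\dots,N_n$ be symmetric, diagonally dominant $m\times m$ matrices with $N=\sum_iN_i\succeq\nu\operatorname{diag}(F)$, where $F>0$. Suppose that*
$$Nw=\xi-\sum_iN_i\delta_i,\qquad|\xi_j|\le3\eta F_j,\qquad\|\delta_i\|_\infty\le\eta .$$
*Then $\|w\|_\infty\le(2+3/\nu)\,m\eta$.*

*Proof.* Fix a coordinate $k$, and let $z=N^{-1}\mathbf 1_k$. Then $w_k=z\cdot\xi-\sum_iz\cdot N_i\delta_i$.

By diagonal dominance, each $N_i$ is a nonnegative combination of matrices $hh^{\top}$, where $h$ has the form $\mathbf 1_j$ or $\mathbf 1_j\pm\mathbf 1_l$. Collect all these terms as $N=\sum_r\omega_rh_rh_r^{\top}$. For an odd nondecreasing function $\psi$, applied coordinatewise,
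$$\sum_r\omega_r\,(h_r\cdot\psi(z))\,(h_r\cdot z)=\psi(z_k), \tag{8}$$
and every term on the left is nonnegative.

First take $\psi(t)=\operatorname{sgn}(t)$ for $|t|\ge\tau$ and $\psi(t)=0$ otherwise, where $\tau$ is one of the at most $m$ nonzero values $|z_j|$. If $h_r\cdot z\ne0$ and $\tau$ is the largest $|z_j|$ on the support of $h_r$, then $h_r\cdot\psi(z)$ is a nonzero integer. Summing (8) over the choices of $\tau$ therefore gives $\sum_r\omega_r|h_r\cdot z|\le m$. Since $|h_r\cdot\delta_i|\le2\eta$, we get
$$\Bigl|\sum_iz\cdot N_i\delta_i\Bigr|\le2m\eta .$$

Next fix $j$, and let $\psi$ be truncation to $[-|z_j|,|z_j|]$. This function is also 1-Lipschitz, so $(h_r\cdot\psi(z))^2\le(h_r\cdot\psi(z))(h_r\cdot z)$. By (8),
$$\nu F_jz_j^2\le\psi(z)\cdot N\psi(z)\le\psi(z_k)\le|z_j| .$$
Hence $F_j|z_j|\le1/\nu$ for every $j$, and $|z\cdot\xi|\le3m\eta/\nu$. ∎

**Proof of Theorem 4.** Let $(x,p)$ be an approximate equilibrium, and let $p^*$ be equilibrium prices. Define $\delta_i$, $\beta_i$ and $\gamma$ by
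$$q_i=pe^{\delta_i},\qquad q_i\cdot x_i=b_ie^{\beta_i},\qquad\sum_ie^{\delta_i}x_i=ae^{\gamma}.$$
Then $\delta_{ij},\gamma_j\in[-\eta,0]$ and $\beta_i\in[-2\eta,0]$. For $0\le\tau\le1$ put
$$\Phi_\tau(y)=\sum_ja_je^{\tau\gamma_j+y_j}-\sum_ib_ie^{\tau\beta_i}g_i(y+\tau\delta_i).$$

By (1) and the inequality $\ln t\le t-1$, every $y$ satisfies
$$b_ie^{\beta_i}\bigl(g_i(y+\delta_i)-g_i(\ln q_i)\bigr)\le e^{y+\delta_i}\cdot x_i-q_i\cdot x_i .$$
Summing over $i$ shows that $\ln p$ minimizes $\Phi_1$. In the same way, $\ln p^*$ minimizes $\Phi_0$. Each $\Phi_\tau$ is strictly convex in $e^{(1-\nu)y}$, so these minimizers are unique. In particular, elasticity alone makes the equilibrium prices unique.

Replace each $g_i$ by a smoothing, to obtain $\tilde\Phi_\tau$. By Lemma 4(c), this function has at most one critical point. By uniform convergence, for fine smoothings $\tilde\Phi_0$ and $\tilde\Phi_1$ have local minima arbitrarily near $\ln p^*$ and $\ln p$. It suffices to bound the distance between these two points.

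Write $B_i=b_ie^{\tau\beta_i}$, and evaluate $f_i$ and $M_i$ at $y+\tau\delta_i$. A critical point satisfies
$$a_je^{\tau\gamma_j+y_j}=\sum_iB_if_{ij}=:F_j. \tag{9}$$
The Hessian there is $N=\sum_iB_iM_i\succeq\nu\operatorname{diag}(F)\succ0$. So the critical point continues locally as a smooth function of $\tau$. Differentiating (9) gives
$$N\dot y=\xi-\sum_iB_iM_i\delta_i,\qquad\xi_j=\sum_iB_if_{ij}(\beta_i+\delta_{ij}-\gamma_j).$$
Here $|\xi_j|\le3\eta F_j$. Lemmas 4(b) and 6 give $\|\dot y\|_\infty\le(2+3/\nu)m\eta$. The path from $\tau=0$ has bounded speed, so it extends to $\tau=1$. It ends at the unique critical point of $\tilde\Phi_1$, and the bound follows. ∎

## 6 The Growth Rate for CES Utilities

For CES markets we can determine the base of the exponential. The lower bound also holds for every fixed $\epsilon$. For $\rho<-1$, an approximate price can therefore be wrong by a factor doubly exponential in $m$.

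**Theorem 5.** *Fix $\rho\le1$, and let $H=1+|\rho|+\dots+|\rho|^{m-1}$. Let $\kappa$ be the roll-back exponent of Fisher markets with at most $m$ goods in which all utilities are CES with parameter $\rho$. Then*
$$H\le\kappa\le\begin{cases}(2-\rho)H&\text{if }\rho\le-1,\\(2-\rho)/(1-|\rho|)&\text{if }|\rho|<1,\\5H&\text{if }\rho=1.\end{cases}$$
*The lower bound holds for each fixed $\epsilon>0$, with at most $2m$ buyers.*

*Proof.* For $\rho<1$, formula (5) shows that the demand at $q_i$ is proportional to $(v_i/q_i)^\sigma$. So (4) says that $x_i$ is optimal at $p$, for the amount spent, after each weight is multiplied by some factor in $[1,1+\epsilon]$.

*Lower bound.* Fix $0<\theta<1$. Define levels by $\lambda_1=-\theta\eta$ and
$$\lambda_j=\rho\lambda_{j-1}+\chi_j\theta\eta,$$
where $\chi_j\in\{-1,1\}$ is chosen so that $\chi_j\rho\lambda_{j-1}\ge0$. Then $\lambda_j$ has sign $\chi_j$, and $|\lambda_m|=\theta H\eta$. For each $j$ we give a module on goods $1,\dots,j$ whose excess at $j$ has the sign of $\lambda_j$.

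For $j=1$, take a single-minded buyer who spends only $1/(1+\epsilon)$ of her unit budget at $p$. Her excess is $e^{-(1-\theta)\eta}-1<0$. For $j\ge2$ and $\rho=1$, take the switch from $j$ to $j-1$.

For $j\ge2$ and $\rho<1$, take a buyer with weights $1$ and $t$ on goods $j-1$ and $j$. At prices $p$, let her act as if the ratio of these weights were $te^{\chi_j\eta}$. By (5) and $\sigma-1=\sigma\rho$, the ratio of her second to her first purchase of $j$ tends, as $t\to0$, to
$$\exp\bigl(\sigma(\chi_j\eta-\lambda_j+\rho\lambda_{j-1})\bigr)=\exp\bigl(\sigma\chi_j(1-\theta)\eta\bigr).$$
For small $t$, her excess at $j$ therefore has sign $\chi_j$.

A single-minded buyer of $j$ who spends her whole budget has excess of the opposite sign. Start with one such buyer per good, and cancel the excesses in the order $m,\dots,1$, as in Section 3. Then $p$ is an approximate equilibrium, and Lemma 1 again shows that $\mathbf 1$ is the only equilibrium price vector. The error is at least $\theta H\eta$. Now let $\theta\to1$.

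*Upper bound.* For $\rho=1$, apply Theorem 4 and let $\nu\to1$.

For $\rho<1$, an approximate equilibrium is an exact equilibrium for weights $v_{ij}e^{\delta_{ij}}$ and budgets $b_ie^{\beta_i}$, where $\delta_{ij}\in[0,\eta]$ and $\beta_i\in[-\eta,0]$. Interpolate with weights $v_{ij}e^{\tau\delta_{ij}}$ and budgets $B_i=b_ie^{\tau\beta_i}$. In log-prices $y$, the equilibrium equations are $a_je^{y_j}=\sum_iB_if_{ij}=:F_j$, with shares given by (5). Differentiation gives $(I-\rho P)\dot y=\xi$, where
$$P_{jl}=\sum_i\frac{B_if_{ij}f_{il}}{F_j},\qquad\xi_j=\sum_i\frac{B_if_{ij}}{F_j}\bigl((1-\rho)\beta_i+\delta_{ij}-f_i\cdot\delta_i\bigr).$$
Thus $\|\xi\|_\infty\le(2-\rho)\eta$.

The matrix $P$ is stochastic and similar to a positive semidefinite matrix. Its eigenvalues $\mu_1,\dots,\mu_m$ therefore lie in $[0,1]$, and $I-\rho P$ is invertible. For $|\rho|<1$, the geometric series gives $\|(I-\rho P)^{-1}\|_\infty\le1/(1-|\rho|)$.

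For $\rho=-r\le-1$, use the identity
$$(I+rP)^{-1}=\frac{I}{1+r\mu}-\frac{r(P-\mu I)}{1+r\mu}\,(I+rP)^{-1}$$
successively with $\mu=\mu_1,\dots,\mu_m$. The remainder vanishes by the Cayley–Hamilton theorem, leaving
$$(I+rP)^{-1}=\sum_{k=0}^{m-1}\frac1{1+r\mu_{k+1}}\prod_{l=1}^k\frac{-r(P-\mu_lI)}{1+r\mu_l}.$$
Each factor in the product has norm at most $r(1+\mu_l)/(1+r\mu_l)\le r$. Hence $\|(I+rP)^{-1}\|_\infty\le H$.

In both cases the path from $\ln p^*$ has bounded speed, so it extends to $\tau=1$. Equilibrium prices are unique by Section 5, so the path ends at $\ln p$. Integrating the speed gives the stated bounds. ∎

## References

1. K. J. Arrow and F. H. Hahn. *General Competitive Analysis*. Holden-Day, 1971.
2. X. Bei, J. Garg, and M. Hoefer. Ascending-Price Algorithms for Unknown Markets. *ACM Transactions on Algorithms*, 15(3), 2019.
3. X. Chen, D. Paparas, and M. Yannakakis. The Complexity of Non-Monotone Markets. *Journal of the ACM*, 64(3), 2017.
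4. Y. K. Cheung, R. Cole, and N. Devanur. Tatonnement Beyond Gross Substitutes? Gradient Descent to the Rescue. In *STOC*, 2013.
5. Y. K. Cheung, R. Cole, and A. Rastogi. Tatonnement in Ongoing Markets of Complementary Goods. In *EC*, 2012.
6. Y. K. Cheung, M. Hoefer, and P. Nakhe. Tracing Equilibrium in Dynamic Markets via Distributed Adaptation. arXiv:1804.08017.
7. B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan. Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation. In *FSTTCS*, 2005.
8. R. Cole, N. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. Vazirani, and S. Yazdanbod. Convex Program Duality, Fisher Markets, and Nash Social Welfare. In *EC*, 2017.
9. E. Eisenberg. Aggregation of Utility Functions. *Management Science*, 7(4):337–350, 1961.
10. K. Etessami and M. Yannakakis. On the Complexity of Nash Equilibria and Other Fixed Points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.
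11. J. Garg, E. Husić, and L. A. Végh. Auction Algorithms for Market Equilibrium with Weak Gross Substitute Demands and their Applications. arXiv:1908.07948.
12. R. Garg and S. Kapoor. Auction Algorithms for Market Equilibrium. In *STOC*, 2004.
13. R. Garg and S. Kapoor. Price Roll-Backs and Path Auctions: An Approximation Scheme for Computing the Market Equilibrium. In *WINE*, 2006.
14. J. Garg and L. A. Végh. A Strongly Polynomial Algorithm for Linear Exchange Markets. *Operations Research*, 71:487–505, 2023.
15. F. Gul and E. Stacchetti. Walrasian Equilibrium with Gross Substitutes. *Journal of Economic Theory*, 87:95–124, 1999.
16. Hilbert Elasticity. Preprint, arXiv:2612.40982.
17. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
18. C. A. O'Cinneide. Entrywise Perturbation Theory and Error Analysis for Markov Chains. *Numerische Mathematik*, 65:109–120, 1993.
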